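# From Node IDs to Multiplicities: Unordered Higher-Order GNNs Lose a Constant Factor and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks (GNNs) are analyzed on ordered tuples of nodes, but are often built on unordered collections to save a factorial factor. Zhao et al. (2022) conjectured that the resulting multiset Weisfeiler–Leman test is as expressive as the tuple test $k$-WL. We determine, up to a constant factor, the multiset size needed to match $k$-WL. Size $O(k)$ suffices on all graphs, and size $\frac74k-O(1)$ is necessary. The conjecture therefore fails by a linear margin, and the margin is never more than linear. The upper bound treats positions in a tuple as node IDs and stores them in multiplicities. Direct storage has quadratic cost. We show that each ID can either be stored at constant amortized cost or be omitted, because its node lies in a part of the graph that can be treated separately. The lower bound also holds for set-based GNNs, and persists when any fixed number of explicit IDs is added.

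## 1 Introduction

Message passing networks distinguish no more graphs than the 1-WL test (Xu et al., 2019; Morris et al., 2019). Higher-order GNNs overcome this limit by keeping a state for each group of $k$ nodes. Their usual yardstick is $k$-WL, which works on ordered tuples. Yet the $k$-GNN of Morris et al. (2019) and the SetGNN of Zhao et al. (2022) discard the order, which saves a factor of about $k!$.

What does this saving cost? Zhao et al. (2022) isolated the question by defining $k$-MultisetWL, or $k$-MWL, which differs from $k$-WL only in forgetting order. They proved that it is bounded by $k$-WL and separates some graphs that $(k-1)$-WL does not. They conjectured that $k$-MWL and $k$-WL are equivalent on undirected graphs. Their results do not show that any level of the multiset hierarchy contains $k$-WL.

We phrase the question in terms of IDs, as in the $k,l$-WL framework of Zhou et al. (2023), where tuple coordinates are traded for explicit node IDs that a low-order test can read. A multiset can hold ID $i$ by repeating a node $i$ times, but then $k$ IDs need size $k(k+1)/2$. For the leaves of a star, no subquadratic storage is possible. On the other hand, the order of those leaves is irrelevant. We show that every obstacle to cheap storage is of a similar kind.

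The paper proceeds as follows.

1. Section 4 shows how to store $k$ IDs in a multiset of size $O(k)$, apart from IDs in parts of the graph that we call flowers.
2. Section 5.1 uses this encoding to show that $O(k)$-MWL is at least as expressive as $k$-WL.
3. Section 5.2 shows that size $\frac74k-90$ is necessary, even with additional IDs.

All proofs are in Appendix A.

## 2 Related Work

**Unordered higher-order GNNs.** The closest work is that of Zhao et al. (2022). The survey of Kuusisto and Lutz (2026) also notes the mismatch between set-based networks and tuple-based theory. For pairs of nodes, forgetting order leads to Jordan schemes, which need not come from coherent configurations (Muzychuk et al., 2019).

**Node IDs.** Relational pooling labels all nodes and averages over the labelings (Murphy et al., 2019). Qian et al. (2022) and Zhou et al. (2023) label only a tuple. Like the latter, we run a higher-order test on the labeled graph, and modify the parity gadgets of Cai et al. (1992) to separate hierarchies.

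**Symmetry breaking.** Our proofs borrow several ideas. Spending IDs only while they make large progress goes back to Zemlyachenko's valence reduction (Zemlyachenko et al., 1985). Corneil and Goldberg (1984) avoid factorial cost in canonization by decomposing the graph. Grohe and Neuen (2019) use flipped graphs and a few pinned nodes to cut out parts with a small interface. The lower bound uses grids as in Fürer (2001), and counts homomorphisms by their projections as in Roberson (2022).

## 3 Preliminary

Graphs are finite, simple, undirected and node-colored. We use the convention for $k$-WL in Zhou et al. (2023) and Zhao et al. (2022), under which 2-WL is equivalent to color refinement.

Let $(G,\mathbf v)\equiv_k(H,\mathbf v')$ be the largest relation on tuples of equal length at most $k$ such that:

1. the map $v_i\mapsto v_i'$ preserves colors, equality and adjacency in both directions;
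2. deleting corresponding entries preserves the relation;
3. if the length is less than $k$, there is a bijection $w\mapsto w'$ from $V(G)$ to $V(H)$ with $(G,\mathbf vw)\equiv_k(H,\mathbf v'w')$ for all $w$.

For $k\ge2$, $k$-WL fails to distinguish $G$ and $H$ exactly when $G\equiv_kH$ (Cai et al., 1992; Hella, 1996; Grohe, 2021). In that case, every colored graph of treewidth less than $k$ has equally many homomorphisms to $G$ and $H$ (Dvořák, 2010).

The test $K$-MWL colors the multisets $S$ of $K$ nodes. The initial color is the isomorphism type of the induced subgraph with multiplicities. The update is

$$c^{r+1}(S)=\mathrm{Hash}\Big(c^r(S),\ \{\!\!\{\ \{\!\!\{c^r(S-x+w)\mid w\in V\}\!\!\}\mid x\in S\}\!\!\}\Big).$$

The color of the graph is the multiset of stable colors. The test $K,l$-MWL gives IDs $1,\dots,l$ to an $l$-tuple, runs $K$-MWL, and returns the multiset of results over all $l$-tuples.

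We write $A\preceq B$ if $B$ distinguishes every pair of graphs that $A$ does.

## 4 Storing IDs in a Multiset

### 4.1 Markings: labels by multiplicity

A *marking* $P$ assigns labels to a set of nodes $\operatorname{supp}P$. The graph $(G,P)$ has these labels added to its colors. The *join* $(P,Q)$ records both markings on the union of their supports. We regard a node or tuple as the marking that gives it IDs.

Numbering the labels with distinct positive integers turns a marking into a multiset. The *cost* of the marking is the least size of such a multiset. MWL can add and remove markings freely within its budget.

**Proposition 4.1.** Let $K\ge2L+3$, and suppose that $K$-MWL does not distinguish $G_0$ and $H_0$. There are graphs $G,H$ such that $G\equiv_kH$ implies $G_0\equiv_kH_0$ for every $k$, and a relation $\sim$ between their markings of cost at most $L$, with the following properties.

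- **(M1)** The empty markings are related. Dropping or reordering the members of a join preserves $\sim$.
- **(M2)** If $P\sim P'$ and $(P,Q)$ has cost at most $L$, then $(P,Q)\sim(P',Q')$ for some $Q'$. If every single-node extension is within the budget, the responses $w\mapsto w'$ can be chosen to form a bijection.
- **(M3)** If $P\sim P'$ and every join of $P$ with three nodes has cost at most $L$, then $(G,P)\equiv_3(H,P')$.

### 4.2 Flowers: where IDs can be omitted

We use 3-WL to read the stored IDs. The *type* $\chi$ of a node or pair in a graph $\Gamma$ is its $\equiv_3$-class. A *fiber* is the set of nodes of one type. A node is *identified* if its fiber is a singleton.

Given a coloring, a *flip* is a symmetric $\{0,1\}$-valued function $f$ on pairs of colors. The flipped graph joins two distinct nodes when their adjacency differs from the value of $f$ on their colors. Its connected components are the *$f$-components*.

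A *flower* is a union of fibers which, for some flip on fibers, is a union of at least four components that each meet all of these fibers. The components are its *petals*, and the number of fibers is its *width*. The leaves of a large star form a flower of width one. In general, petals can be arbitrarily large and need not be isomorphic.

Fix $k\ge3$, and put $t=\lceil\sqrt{2k}\,\rceil$ and $\theta=38/39$.

**Theorem 4.2.** For every graph $\Gamma$ and every set $X$ of at most $k$ nodes, there are a marking $M$ and disjoint flowers of $(\Gamma,M)$, each of width at most $t$, such that:

1. every marked node is identified in $(\Gamma,M)$;
2. every node of $X$ is marked or lies in one of the flowers;
3. the marked nodes are partitioned into layers $j=0,1,\dots$, where layer $j$ has at most $3\theta^j|X|$ nodes and uses at most 16 labels of its own.

We call $M$, together with its flowers, an *encoding* of $X$. By item 3, its cost is $O(k)$.

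## 5 The Expressivity Hierarchy of MWL

### 5.1 Linear size suffices

**Theorem 5.1.** There is an absolute constant $C$ such that $k\text{-WL}\preceq K\text{-MWL}$ for all $k\ge2$ and $K\ge Ck$.

The proof re-encodes the current tuple as it changes and treats petals by induction. A petal can be described by $O(\sqrt k)$ IDs however deeply it is nested, so the induction does not consume the budget.

Zhou et al. (2023) prove $k,l\text{-WL}\preceq(k+l)\text{-WL}$ for $k\ge2$. Their whole hierarchy is therefore covered.

**Corollary 5.2.** For $k\ge2$ and $K\ge C(k+l)$, we have $k,l\text{-WL}\preceq K\text{-MWL}$.

The proof uses little of the initial color: the histogram of multiplicities, and the colors and mutual adjacencies of nodes whose multiplicity is unique. One round of message passing on the induced subgraph supplies this information. Thus $(2+n/k)^{O(k)}$ unordered states suffice to match $k$-WL on $n$ nodes, with no isomorphism test at initialization.

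### 5.2 A constant factor is lost

**Theorem 5.3.** For all $m\ge1$, $l\ge0$ and $1\le K<7m$, there are uncolored graphs that $(4m+48)$-WL distinguishes and $K,l$-MWL does not.

The same graphs are indistinguishable by the $K(\le)$-SetWL of Zhao et al. (2022) and the set-based $K$-GNN of Morris et al. (2019). Taking $m=\lfloor k/4\rfloor-12$ gives our main conclusion.

**Corollary 5.4.** Let $\kappa(k)$ be the least $K$ with $k\text{-WL}\preceq K\text{-MWL}$. Then

$$\tfrac74k-90\ \le\ \kappa(k)\ \le\ Ck.$$

In particular, $\kappa(k)-k=\Theta(k)$, and the conjecture of Zhao et al. is false.

For fixed $k$, matching $k$-WL in this way takes $\Omega(n^{7k/4-90})$ states. The factor $k!$ is saved at the price of a larger exponent.

## 6 Conclusions

Forgetting the order of tuples slows the WL hierarchy by a constant factor strictly greater than one. The constant $C$ in our proof is very large, and we have not determined the optimal factor. The upper bound relies on repetition, and we do not prove an analogue for sets.

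## Appendix A. Proof

### A.1 Notations and basic rules

Let $\widehat\Gamma$ be $\Gamma$ recolored by node types. A union of fibers $W$ is *detached* if adjacency is constant between each fiber inside $W$ and each fiber outside. Flowers and sets of identified nodes are detached. We use five elementary rules.

- **(R1)** The type $\chi(u,v)$ determines the types of $u$, $v$ and $(v,u)$, and the multiset of pairs $(\chi(u,z),\chi(z,v))$. Hence a pair type is a biregular relation between two fibers. Its *density* is the fraction of their product that it occupies.
- **(R2)** For $k\ge3$, the relation $\equiv_k$ survives recoloring nodes by a function of their types, and restricting to nodes of specified types. This holds because the bijections in its definition preserve types.
- **(R3)** For a flip on types, $\chi(u,v)$ determines whether $u$ and $v$ lie in the same component. This follows from (R1) by induction on path length. Consequently, two components meet either the same fibers or disjoint sets of fibers. The components meeting the same fibers form a *family*.
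- **(R4)** Suppose two graphs are partitioned into corresponding parts, and one function of the colors gives all adjacencies between different parts. If corresponding parts, with their portions of two tuples, are $\equiv_k$-equivalent, then so are the whole graphs with the tuples. To see this, take the union of the bijections for the parts.
- **(R5)** If $W$ is detached in $\Gamma$ and $P$ is any marking, the fibers of $(\Gamma,P)$ inside $W$ are those of $(\widehat\Gamma[W],P|_W)$. One direction is (R2). The other is (R4) with the identity outside $W$.

If $\Gamma\equiv_3\Gamma'$ and $W$ is a union of fibers of $\Gamma$, then $W'$ denotes the nodes of $\Gamma'$ with the same types. Constant adjacencies between fibers agree in the two graphs, so $W'$ is detached whenever $W$ is.

A *flip over $A$* is a flip for the coloring of nodes by their adjacency vectors to $A$. The marking $\mathrm{id}_A$ gives distinct IDs to the nodes of $A$.

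### A.2 Proof of Proposition 4.1

**Varying the size.** Let $c$ be the stable coloring. The two graphs have equally many nodes, and there are nodes $u,u'$ with $c(Ku)=c(Ku')$. Let $G$ be $G_0-u$ with adjacency to $u$ added to the colors, and define $H$ likewise. Extending bijections by $u\mapsto u'$ shows that $G\equiv_kH$ implies $G_0\equiv_kH_0$.

For a multiset $S$ in $G$ with $|S|\le L$, put $\bar c(S)=c(S+(K-|S|)u)$, and similarly in $H$. The padding node has strictly the largest multiplicity, even after one replacement. By selecting the replacements that lower or raise this multiplicity, we see that $\bar c(S)$ determines

$$\{\!\!\{\bar c(S+w)\mid w\in V\}\!\!\}\quad(\text{if }|S|<L),\qquad\{\!\!\{\bar c(S-x)\mid x\in S\}\!\!\}.\tag{1}$$

**Changing multiplicities.** Let $\mathcal F$ be the space of real functions on multisets of either graph that depend only on $\bar c$ up to size $L$, and vanish above that size. For $a\ne b$, define

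$$(E_{ab}F)(S)=\sum_{v:S(v)=a}F(S[v\mapsto b])\qquad(|S|\le L),$$

with value zero for larger $S$. If $|a-b|=1$, then $E_{ab}$ preserves $\mathcal F$ by (1), because the histograms before and after a step reveal which multiplicity changed. If $b$ lies strictly between $a$ and $d$, then

$$E_{ad}=E_{ab}E_{bd}-E_{bd}E_{ab},$$

since the terms that change two different nodes cancel. Sizes change monotonically here, so truncation does not affect the identity. Thus every $E_{ab}$ preserves $\mathcal F$.

The *pattern* of $(S,S_1)$ lists the numbers $p_{ab}=|\{v:S(v)=a,\ S_1(v)=b\}|$ for $a\ne b$. Let $(T_pF)(S)$ sum $F(S_1)$ over all $S_1$ with pattern $p$. We show that $T_p$ preserves $\mathcal F$, by induction on $\sum p_{ab}$.

Compose $p_{ab}$ copies of each $E_{ab}$ so that all decreases happen first. No intermediate size then exceeds both the initial and final sizes. The terms acting on distinct nodes give $(\prod p_{ab}!)\,T_p$. All other terms change fewer nodes. By symmetry, they give a combination of smaller pattern operators, with coefficients depending only on the histogram of $S$. This completes the induction.

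It follows that equally colored multisets have equally many successors of each color and pattern.

**The relation.** Put $P\sim P'$ if a common numbering of labels gives multisets of size at most $L$ with equal $\bar c$. Renumbering, merging or erasing labels is a pattern with a unique successor. So the numbering does not matter, and (M1) holds.

For (M2), use the pattern from $P$ to $(P,Q)$. For single nodes $w$, count successors separately for each value of $P(w)$, including unmarked.

For (M3), consider the tuples of length at most three with $(P,\mathbf v)\sim(P',\mathbf v')$. Their labels record $P$ and the equalities between entries. Their nodes have unique multiplicities, so $\bar c$ also records colors and adjacencies. Together with (M1) and (M2), this verifies the definition of $\equiv_3$. ∎

### A.3 Reducing the number of IDs

**Lemma A.1.** Let $f$ be a flip for any coloring, and let $W$ be a union of $f$-components that uses $p$ colors. Suppose each of these colors also occurs in three components outside $W$. Then there are a set $A$ of at most $4p$ nodes outside $W$ and a flip $g$ over $A$ such that every $f$-component in $W$ is a $g$-component.

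*Proof.* For each color $i$ of $W$, choose three nodes of color $i$ in different components outside $W$. Any node $u$ shares a component with at most one of them. The majority of its three adjacencies is therefore $f(i,\mathrm{col}(u))$.

Next choose at most $p$ colors that separate the distinct rows $f(i,\cdot)$, where $i$ ranges over the colors of $W$. Add one node of each chosen color from outside $W$. For $z\in W$, adjacency to these nodes determines the row of $z$.

Hence for $z\in W$ and arbitrary $u$, the value $f(\mathrm{col}(z),\mathrm{col}(u))$ depends only on their adjacency vectors to the chosen nodes. This partial function is symmetric wherever both orders are defined. Extend it to a symmetric function $g$. The two flipped graphs have the same edges at nodes of $W$. ∎

**Lemma A.2.** For every set $X$ of $n\ge1$ nodes of $\Gamma$, there is a set $X^+$ of at most $\theta n$ nodes for which one of the following holds.

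- **(a)** There is a marking $Q$ with at most 16 labels on at most $2n$ nodes, such that $X\subseteq X^+\cup\operatorname{supp}Q$ and all nodes of $\operatorname{supp}Q$ are identified in $(\Gamma,\mathrm{id}_{X^+},Q)$.
- **(b)** There is a flip over $X^+$ whose components each contain at most three nodes of $X\setminus X^+$.

*Proof.* For a node set $A$, let $\Gamma_A$ be $(\Gamma,\mathrm{id}_A)$ with membership in $X$ added to the colors. Put

$$\alpha(A)=\sum_{\text{fibers }Y\subseteq X}\min(|Y|,4).$$

Call a set $T$ *sparse* if it has at most seven nodes in each fiber of $\Gamma_A$. It partitions $X$ according to the fiber of $x$ and the vector $(\chi(z,x))_{z\in T}$. Let $\beta(A)$ be the largest number of parts obtained from a sparse set.

Both $\alpha$ and $\beta$ are nondecreasing in $A$. Choose $A$ to maximize $\alpha(A)+\beta(A)-3|A|$, and work in $\Gamma_A$. Then

$$|A|\le(\alpha+\beta)/3,\quad\text{and adding a node to }A\text{ raises each of }\alpha,\beta\text{ by at most }3.\tag{2}$$

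Fix a minimal sparse set $T$ attaining $\beta$. Each of its nodes adds a part, so $|T|<\beta\le n$.

**The case $\mu:=\max(\alpha,\beta)\ge n/13$.** If $\mu=\alpha$, let $X^-$ contain $\min(|Y|,4)$ nodes from each fiber $Y\subseteq X$, and let $Q$ number them within their fibers. Otherwise, let $X^-$ contain one node from each part given by $T$. In that case, $Q$ records membership in $X^-$ and numbers the nodes of $T$ within their fibers.

Put $X^+=A\cup(X\setminus X^-)$. By (2), $|X^+|\le n-\mu/3\le\theta n$. The coloring of $(\Gamma,\mathrm{id}_{X^+},Q)$ refines that of $\Gamma_A$. It therefore identifies the numbered nodes, and hence all of $X^-$. This is (a).

From now on, assume $\alpha,\beta<n/13$. We prove (b).

**Each node affects little of $X$.** Call a fiber $Y\subseteq X$ *large* if $|Y|\ge8$. A node $u$ partitions each large fiber by $\chi(u,\cdot)$, and giving $u$ an ID separates these parts. By (2), every large fiber has a part of size at least four. Moreover, all the remaining parts, over all large fibers together, contain at most three nodes. Let $s(u)$ be this set of at most three nodes. For $y$ in a large fiber,

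$$y\in s(u)\iff\chi(u,y)\text{ has density below }1/2.$$

For large $Y$, the set $Y^\circ=Y\setminus\bigcup_{z\in T}s(z)$, if nonempty, is one part of the partition given by $T$. Call $Y$ and its nodes *rich* if $|Y^\circ|\ge13$. There are at most $\alpha/4$ large fibers. So the number of nodes of $X$ that are not rich is at most

$$2\alpha+3\beta+12\alpha/4=5\alpha+3\beta.$$

Call a fiber $Z$ *attached* if $s(z)$ meets a rich fiber $Y$ for some $z\in Z$. By (R1), the sets $s(z)$ with $z\in Z$ then cover $Y$, so one of them splits $Y^\circ$. Since $T$ is optimal, it already has seven nodes in $Z$. Thus there are at most $\beta/7$ attached fibers.

**Claim.** If $y$ is rich, $y\in s(z)$ and $y\notin s(u)$, then $\chi(u,z)$ has density above $1/2$.

Let $Y,Z$ be the fibers of $y,z$, and put $Z_0=\{z':\chi(u,z')=\chi(u,z)\}$. Every $y'\in Y\setminus s(u)$ has $\chi(u,y')=\chi(u,y)$. By (R1), it lies in $s(z')$ for some $z'\in Z_0$.

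Since $|Y^\circ|\ge13$, we can successively choose four nodes of $Z_0$, each cutting a nonempty proper subset, of size at most three, from what remains of $Y^\circ$. If $|T\cap Z_0|\le3$, adding them to $T$ gives a sparse set in $\Gamma_{A\cup\{u\}}$ with at least $\beta+4$ parts. This contradicts (2).

So $Z_0$ contains at least four of the seven nodes of $T\cap Z$. Only one class of $\chi(u,\cdot)$ in $Z$ can do so. The same argument applies to every $z'\in Z$ with $s(z')\cap Y\not\subseteq s(u)$, so all such nodes lie in $Z_0$. The relation $y'\in s(z')$ between $Y$ and $Z$ is nonempty and biregular. Double counting bounds the remaining nodes by $3|Z|/|Y|<|Z|/2$. This proves the claim.

**Separating the rich nodes.** Let $f(U,Z)=1$ exactly when more than half the pairs in $U\times Z$ are adjacent. By the claim, for rich $y$ no flipped edge leaves the set $\{z:y\in s(z)\}$. This set contains $y$. Hence the component of $y$ uses only attached fibers.

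Any rich node $x$ in that component satisfies $x\in s(y)$, so there are at most three such nodes. In particular, every rich fiber meets at least five components.

For each rich fiber, set aside three components that meet it. These contain at most $9\alpha/4$ rich nodes in total. Let $W$ be the union of the other components containing rich nodes. By (R3), Lemma A.1 applies to $W$ and uses at most $4\beta/7$ nodes.

Let $X^+$ consist of these nodes and all nodes of $X$ other than the rich nodes in $W$. Then $|X^+|\le8\alpha+4\beta<12n/13\le\theta n$, and (b) holds. ∎

### A.4 Proof of Theorem 4.2

We use induction on $|X|$. The empty case is trivial. Take $X^+$ from Lemma A.2, and let $M^+$ be an encoding of it. Write $\Gamma^+=(\Gamma,M^+)$, and let $U$ be the complement of its chosen flowers. Then $U$ is detached and $X^+\cap U\subseteq\operatorname{supp}M^+$.

We shift the layers of $M^+$ by one and add a new layer 0 inside $U\setminus\operatorname{supp}M^+$. By (R5), this preserves the old flowers.

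**Case (a).** The new layer is the restriction of $Q$ to $U\setminus\operatorname{supp}M^+$. By (R5), the resulting graph has the same fibers in $U$ as $(\Gamma^+,\mathrm{id}_{X^+},Q)$. Indeed, inside $U$ the two markings differ only on nodes already identified in $\Gamma^+$. So all new marks are identified, and $X$ is covered.

**Case (b).** For a node of $U$, its fiber in $\Gamma^+$ determines its adjacency to $X^+$, because each node of $X^+$ is identified or outside $U$. The flip from (b) therefore gives a flip on the fibers in $U$. Extend it so that no flipped edge leaves $U$. Every component in $U$ has at most three nodes of $X_1=(X\cap U)\setminus\operatorname{supp}M^+$.

Treat each family meeting $X_1$ as follows.

- If it has at most three components, give its at most nine nodes of $X_1$ distinct labels.
- If it has at least four components and at most $t$ fibers, declare it a flower.
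- Otherwise, it has at least $\binom{t+1}2\ge k$ pairs of fibers. Assign a different pair to each component meeting $X_1$, and flag one node of each assigned fiber in that component. Also number the nodes of $X_1$ within each component.

In the last case, (R3) shows that the new type of a marked node determines the old fibers of the flags in its component. These determine the component. Within the component, the node is determined by its number or, if it is a flag, by its old fiber. Thus all new marks are identified.

Different families use disjoint fibers and can share labels. The layer has at most $3|X|$ nodes and 16 labels. By (R5), the new flowers are unaffected by these marks. ∎

### A.5 Proof of Theorem 5.1

We may assume $k\ge3$. Call a layered marking *light* if layer $j$ has at most $4\theta^jk$ nodes and 17 labels. An encoding stays light when one more node receives an ID.

Consider a join of three light markings. At most $9\theta^jk$ nodes have highest layer $j$, and we can number their joint labels by integers up to $(17j+18)^3$. The total cost is $O(k)$, with $O(\log^3k)$ labels. Joining $8t+5$ single nodes adds a further $O(k)$.

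Choose $L=O(k)$ to bound the cost of all such joins, and apply Proposition 4.1. Every join below fits this budget, including the three extra nodes needed for (M3). It remains to prove $G\equiv_kH$.

**Proposition A.3.** Let $\mathbf a$ be a tuple of at most $4t$ nodes of $G$, and let $g$ be a flip over $\mathbf a$. Let $y$ be a node whose $g$-component $D$ avoids $\mathbf a$, and let $R$ be a light marking of $G$. Let $\Gamma$ be $G[D]$ with $R$ and adjacency to $\mathbf a$ added to the colors. Suppose that all $R$-marked nodes of $D$ are identified in $\Gamma$.

If $(\mathbf a,y,R)\sim(\mathbf a',y',R')$, then $\Gamma\equiv_k\Gamma'$, where $D'$ and $\Gamma'$ are defined in $H$ using the same $g$.

*Proof.* We use induction on $|D|$. Write $P\approx P'$ for $(\mathbf a,y,R,P)\sim(\mathbf a',y',R',P')$. By (M3), (R3) and (R2), this implies $(\Gamma,P)\equiv_3(\Gamma',P')$.

**Step 1: flowers.** Let $M,N$ be light markings of $\Gamma$, each identifying its own support. Suppose $P=(M,N)\approx P'=(M',N')$, and put

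$$\Omega=\widehat{(\Gamma,P)},\qquad\Omega'=\widehat{(\Gamma',P')}.$$

We show that every flower $F$ of $(\Gamma,M)$ of width at most $t$ satisfies

$$\Omega[F]\equiv_k\Omega'[F'].\tag{3}$$

Let $f$ be the flip of $F$. By (M2), there is a bijection $z\mapsto z'$ from $F$ to $F'$ with $(P,z)\approx(P',z')$. Let $B,B'$ be the $f$-components of $z,z'$. It suffices to show $\Omega[B]\equiv_k\Omega'[B']$ for each $z$. Then each equivalence class of petals covers equally many nodes on both sides, so it contains equally many petals, and (R4) gives (3).

First we describe $B$ without the old parameters. Color $D$ by the fibers of $(\Gamma,M)$. Color the rest of $G$, with separate colors, by adjacency to $\mathbf a$. Use $f$ inside $D$ and $g$ on all other pairs. The petals of $F$ are components of this flip of $G$. Lemma A.1 gives a tuple $\mathbf b$ of at most $4t$ nodes outside $B$, and a flip $h$ over $\mathbf b$ that has $B$ as a component.

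By (M2), choose $\mathbf b'$ with

$$(P,z,\mathbf b)\approx(P',z',\mathbf b').\tag{4}$$

By (M3), $G$ and $H$ with all these markings are $\equiv_3$-equivalent. By (R3), node types in these graphs determine membership in both the $f$-component and the $h$-component of $z$. Hence $B'$ is the $h$-component of $z'$.

Let $\Delta$ be $G[B]$ with $N$ and adjacency to $\mathbf b$ added to the colors, and define $\Delta'$ likewise. The fibers of $F$ have at least four nodes, so $B$ has no marks of $M$ or $R$. Also, for nodes of $B$, adjacency to $\mathbf b$ determines all neighbors outside $B$, including those in $\mathbf a$.

Apply (R4) with the identity on $D\setminus B$. It shows that two nodes with the same type in $\Delta$ have the same type in $(\Gamma,P)$. So on $B$, the latter type is a function $\varphi$ of the former. In particular, the $N$-marked nodes of $B$ are identified in $\Delta$.

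By (M1), $(\mathbf b,z,N)\sim(\mathbf b',z',N')$. Since $|B|<|D|$, induction gives $\Delta\equiv_k\Delta'$.

By (4) and (R2), each node of $B'$ has a counterpart in $B$ that agrees with it on both kinds of type. The same function $\varphi$ therefore works on $B'$. Recoloring by (R2) gives $\Omega[B]\equiv_k\Omega'[B']$, which proves (3).

**Step 2: re-encoding.** The *domain* of an encoding is the union of its support and its flowers. It is detached. Call a pair $(\mathbf v,\mathbf v')$ *coded* if there are an encoding $M$ in $\Gamma$, with domain $W$ containing $\mathbf v$, and a marking $M'$ with $M\approx M'$, such that

$$\big(\widehat{(\Gamma,M)}[W],\mathbf v\big)\equiv_k\big(\widehat{(\Gamma',M')}[W'],\mathbf v'\big).\tag{5}$$

Let $\mathcal D$ consist of the pairs that become coded after $\mathbf v'$ is replaced by an $\equiv_k$-equivalent tuple of $\Gamma'$. It contains the empty pair and satisfies conditions 1 and 2 in the definition of $\equiv_k$. We verify condition 3. By composing bijections, it suffices to start from a coded pair of length less than $k$.

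On $W$, use the bijection supplied by (5). The resulting pairs are coded. On $D\setminus W$, use (M2) to obtain a bijection $w\mapsto w'$ onto $D'\setminus W'$ with

$$M_1=(M,w)\approx M_1'=(M',w').$$

Put $W_1=W\cup\{w\}$. By (R5), the fibers and flowers in $W$ are unchanged. By (R4),

$$\big(\widehat{(\Gamma,M_1)}[W_1],\mathbf vw\big)\equiv_k\big(\widehat{(\Gamma',M_1')}[W_1'],\mathbf v'w'\big).\tag{6}$$

Choose a fresh encoding $N$ in $\Gamma$ of the entries of $\mathbf vw$, with domain $W_2$. Extend to $P=(M_1,N)\approx P'=(M_1',N')$, and define $\Omega,\Omega'$ as before. Step 1 applies to the flowers of both markings, and all marked nodes are identified. So (R4) gives

$$\Omega[W_i]\equiv_k\Omega'[W_i']\qquad(i=1,2).$$

The set $I=W_1\cap W_2$ is detached in $\Omega$ and contains $\mathbf vw$. By (R2), these equivalences restrict to $I$ and to $W_i\setminus I$. Choose a tuple $\mathbf u$ with $(\Omega[I],\mathbf vw)\equiv_k(\Omega'[I'],\mathbf u)$. Then (R4) gives

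$$(\Omega[W_i],\mathbf vw)\equiv_k(\Omega'[W_i'],\mathbf u)\qquad(i=1,2).$$

For $i=2$, coarsening the colors shows that $(\mathbf vw,\mathbf u)$ is coded by $N$. For $i=1$, coarsening and (6) show that $\mathbf u$ and $\mathbf v'w'$ are equivalent in $\widehat{(\Gamma',M_1')}[W_1']$. By (R4) with the identity outside $W_1'$, they are equivalent in $\Gamma'$.

Hence $(\mathbf vw,\mathbf v'w')\in\mathcal D$, which proves $\Gamma\equiv_k\Gamma'$. ∎

Finally, take $\mathbf a$ and $R$ empty and $g=0$. By (M2), there is a bijection $y\mapsto y'$ with $y\sim y'$. Proposition A.3 shows that the connected components of $y$ and $y'$ are $\equiv_k$-equivalent. Counting components and applying (R4) gives $G\equiv_kH$. ∎

### A.6 Proof of Theorem 5.3

We first use colors and some directed edges, and remove both afterwards.

**The base graph.** Arrange *rooms* in $m$ rows and $(l+1)(K+2)$ columns. A room is a clique on 14 nodes, divided into two halves of seven. Vertically consecutive rooms are completely joined. Every room node has its own color.

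Between horizontally consecutive rooms, place a *door* with four *lanes*. Lane $x\in\{1,2,3,4\}$ has a *port* $p_x$, adjacent to four *side nodes* $\lambda_x^1,\lambda_x^2,\rho_x^1,\rho_x^2$. Join $\lambda_x^s$ to half $s$ of the left room, and $\rho_x^s$ to half $s$ of the right room. For $x<y$, add the arcs

$$\lambda_x^1\to\lambda_y^1,\qquad\rho_x^1\to\rho_y^1.$$

Each door has five colors of its own, one for each role in a lane. Call the resulting graph $J$.

Order the rooms column by column, from top to bottom. For each room, form a bag containing:

- that room and the room above it;
- the side nodes adjacent to it, and the ports of its two doors;
- the ports immediately to the right of its column in higher rows, and immediately to the left in lower rows.

These bags form a path decomposition. Each has at most $28+24+4(m-1)=4m+48$ nodes.

**The parity graphs.** Let $E(v)$ be the set of edges and arcs at $v$. The graph $J^*$ has nodes $(v,a)$ with $a\in\mathbb F_2^{E(v)}$, colored like $v$.

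- For an edge $e=uv$, join $(u,a)$ to $(v,b)$ when $a_e=b_e$.
- For an arc $e:u\to v$, draw an arc from $(u,a)$ to $(v,b)$ when $a_e=b_e$, and the reverse arc otherwise.

For $q\in\mathbb F_2^{V(J)}$, let $J(q)$ be the subgraph induced by the nodes with $\sum_ea_e=q_v$. Toggling coordinate $e$ at both ends is an automorphism of $J^*$ that changes these two parities. Hence the graphs $H_u=J(\mathbf 1_u)$ are all isomorphic, by maps that preserve the projection to $J$. Let $H$ be one of them, and let $G=J(0)$.

**Lemma A.4.** $\hom(J,G)>\hom(J,H)$.

*Proof.* Group homomorphisms by their projection $\psi$, a color-preserving endomorphism of the undirected graph underlying $J$. If $\psi$ misses a node $u$, it has the same lifts to $G$ and $H_u$.

Otherwise, $\psi$ permutes the lanes of each door. It reverses equally many arcs on the left and right of each door, and hence an even number in total. In a lift, the two end coordinates of an edge or arc differ exactly at the reversed arcs. Summing all coordinates gives $\sum_vq_v=0$. So $\psi$ has no lift to $H$. The identity, however, has the all-zero lift to $G$. ∎

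**Removing arcs and colors.** For each node $z$ incident with an arc, add a path $z-z''-z'$ with two new colors determined by the color of $z$. Replace every arc $y\to z$ by the edge $yz'$. In the pattern $J$, replace every arc by the correspondingly colored path of length three. This preserves homomorphism counts and the treewidth bound.

Next, add a hub adjacent to each color class, and give the hubs sufficiently different large numbers of leaves. Color refinement then recovers the colors after they are erased. Thus $(4m+48)$-WL distinguishes the resulting uncolored graphs.

All isomorphisms below extend to the added nodes and fix the hubs and leaves. An occurrence of $z'$ or $z''$ in a multiset counts as lying over the base node of $z$.

**Moving the odd parity.** Call the elements of a multiset $S$ in $G$ *pebbles*, counted with multiplicity. A base node is *free* if no pebble lies over it. A column is free if all its room nodes are free. If $u$ is free, then $S$ is also a multiset in $H_u$, with the same induced subgraph.

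**Lemma A.5.** Let $|S|<7m$, and let $u,u'$ be room nodes in free columns. Then $(H_u,S)\cong(H_{u'},S)$. The isomorphism is the identity outside the rooms and doors from the column of $u$ to that of $u'$.

*Proof.* Toggling a path of free nodes moves the odd parity and fixes every pebble. We can thus move it to any row of a free column. Choose a row with at most six pebbles. In each of its rooms, the free nodes form a clique meeting both halves. It remains to cross one door in this row.

A lane supplies a free path unless its port, both its left nodes, or both its right nodes are pebbled. Suppose all four lanes are blocked in this way. Call a lane *plain* if it has exactly one pebble, which must lie over its port. At least two lanes are plain.

We choose two plain lanes $x,y$ whose transposition $\tau$ has the following property:

> (∗) For each base node $v$ outside these two lanes, the vector $a+\tau a$ is the same for all pebbles $(v,a)$.

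If only ports carry more than one pebble, any two plain lanes work. Otherwise, let a non-port node $v$ carry at least two. If $v$ lies in a lane of this door, blocking that lane needs a third pebble. Whether or not it does, counting shows that $v$ carries exactly two pebbles, no other node of the row carries two, and at least three lanes are plain.

The node $v$ has either no edge to any plain lane or exactly one edge to each. In the first case, any pair works. In the second, the difference of its two pebbles has the same coordinate on two plain lanes. Choose those lanes. This proves (∗).

A map of the form

$$(v,a)\longmapsto(\tau v,\ \tau a+\delta_{\tau v})$$

is an automorphism of $J^*$ provided that $\delta_v(e)+\delta_{v'}(e)=1$ exactly when $e=vv'$ is an arc reversed by $\tau$. Choose the vectors $\delta$ as follows.

- At pebbled nodes outside lanes $x,y$, use the vector in (∗).
- At the two ports, use the vectors that exchange their pebbles.
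- At free nodes outside the two lanes, use zero.

All these vectors have even weight. Every reversed arc, and every edge or arc with a nonzero prescribed coordinate, has an end among the eight free side nodes of the two lanes. Choose their vectors to satisfy the condition. The resulting automorphism preserves $S$ and changes parities only at these eight nodes.

Sum the parity changes at the four left side nodes. The prescribed coordinates cancel in pairs exchanged by $\tau$. What remains is the number of reversed left arcs, which is odd because $\tau$ is a transposition. The same holds on the right.

Now move these parity changes into the two rooms along free paths. This cancels the odd parity in one room and creates it in the other. ∎

**Equal colors.** First let $l=0$. We prove by induction on $r$ that

$$c^r(G,S)=c^r(H_u,S)$$

whenever $|S|=K$ and $u$ lies in a free column. The initial colors agree.

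For the step, fix $x\in S$ and a class $Z$ of the original coloring. Choose $u'$ in a free column whose rooms have no node of $Z$ over them. This is possible because there are at least $K+2$ columns. Lemma A.5, applied to $S-x$, gives

$$\{\!\!\{c^r(H_u,S-x+w)\mid w\in Z\}\!\!\}=\{\!\!\{c^r(H_{u'},S-x+w)\mid w\in Z\}\!\!\}.$$

The class $Z$ is the same node set in $H_{u'}$ and $G$. By induction, the right side equals the corresponding multiset for $G$. Taking the union over $Z$, and then collecting over $x$, proves the step.

To compare graph colors, group the multisets by the original colors of their elements. Each group has a common free column, so its stable colors agree in $G$ and $H$.

For $l>0$, group the ID tuples by their original colors. For each group, some interval of $K+2$ columns, together with the doors between them, has no ID. Run the argument with all choices of $u,u'$ in this interval. Every isomorphism used then fixes the IDs, so the pooled colors agree.

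Finally, the same induction covers the set-based tests. For replacements of a specified element, use Lemma A.5 on $S-x$ as above. For insertions and for the local and global neighborhoods of a $K$-GNN, use it on $S$. Deletions keep the column of $u$ free. ∎
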